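\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\definedas{\triangleq}
\def\opt{{\mathop{\rm opt}}}
\def\bl{{\boldsymbol l}}
\def\bx{{\boldsymbol x}}
\def\by{{\boldsymbol y}}
\def\Z{{\mathbb Z}}

\begin{document}
\title{Tight Bounds on Maximum Pointwise Redundancy for Prefix Codes with Shared Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that an encoder and a decoder select one of $k$ binary prefix codes uniformly at random, independently of the symbol being sent, and that each symbol is charged its mean codeword length minus its self-information. This paper gives lower and upper bounds on the minimum maximum charge that are tight, over all finite sources, for every $k$ and every value of the largest probability $p(1)$. As $p(1)\to0$, the upper bound tends to $1$ for one code, to $\lg 1.5\approx0.585$ for two, and to Gallager's constant $\sigma\approx0.086$ for unlimited randomness. In the last case, Gallager's average redundancy bound $p(1)+\sigma$ holds for all symbols at once. The proofs rest on a test, taking linear time on sorted input, that replaces the Kraft inequality for mean lengths. It also shows that $k$ codes always come within $1/k$ bit of unlimited randomness.
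\end{abstract}

\section{Introduction}

Consider a source with $n\ge2$ symbols and probabilities $p(1)\ge\cdots\ge p(n)>0$. A binary prefix code for it is a binary tree in which symbol $i$ occupies a leaf of depth $l(i)$. Positive integers $\bl=(l(1),\ldots,l(n))$ are the lengths of such a code exactly when they satisfy the Kraft inequality, $\sum_i2^{-l(i)}\le1$. With $\lg\definedas\log_2$, the pointwise redundancy of symbol $i$ is $l(i)+\lg p(i)$.

Huffman's algorithm \cite{Huff} minimizes the average of these redundancies under $p$. Call the minimum $\bar R_\opt(p)$. Gallager \cite{Gall} proved that
\begin{equation}
\bar R_\opt(p)\le p(1)+\sigma,\qquad \sigma\definedas1-\lg e+\lg\lg e ,
\label{gallager}
\end{equation}
and bounds given one probability have been refined many times since \cite{MoAb,Mans,MPK}. Drmota and Szpankowski \cite{DrSz} minimized the largest pointwise redundancy instead. For their objective, Baer found tight bounds in terms of $p(1)$ \cite{Baer08}, and later in terms of any one probability \cite{Baer11}. He pointed out that the two problems behave very differently. As $p(1)\to0$, the right-hand side of (\ref{gallager}) falls to about $0.086$, but the tight bound on maximum redundancy tends to a full bit.

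We ask whether this bit is the price of protecting every symbol or merely the price of using a single tree. Take $p=(1/2,1/2-\epsilon,\epsilon)$ with $\epsilon$ small. Any one code gives at least two bits to one of the likely symbols, whose redundancy is then about $1$. If a coin decides between lengths $(1,2,2)$ and $(2,1,2)$, no symbol has mean redundancy above $1/2$. How much can such coins gain in general, and how many are needed?

A \textit{$k$-code} is a list of $k$ prefix codes, repetitions allowed, one of which is chosen uniformly at random. An \textit{$\infty$-code} is any finitely supported distribution on prefix codes. The choice is known to both encoder and decoder at no cost, and it is independent of the symbol. Writing $\bar l(i)$ for the mean length of symbol $i$, define
$$R_k^*(p)\definedas\min_{k\text{-codes}}\ \max_i\,\bigl(\bar l(i)+\lg p(i)\bigr).$$
The minimum exists because only full trees need be used. The case $k=1$ is the problem of \cite{DrSz,Baer08}, and $k=2^b$ corresponds to $b$ shared random bits. With a fresh choice for each symbol, every fixed string $s_1\cdots s_N$ is encoded in at most $NR_k^*(p)-\lg\prod_hp(s_h)$ bits on average, and decoding remains instantaneous.

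Randomness has been used in prefix coding for other ends. Kalai and Vempala \cite{KaVe} use it in adaptive coding to approach the total length of the best static code, which deterministic adaptive prefix coders can miss by almost a bit per symbol \cite{GaNe}. Dagan \textit{et al.}\ \cite{DFGM} use it to build nearly optimal trees from a small set of questions. The convex hull of the length vectors of full trees has also been studied. It has $2^{\Omega(n\log n)}$ facets \cite{NNM} but is the projection of a polyhedron with $O(n\log n)$ inequalities \cite{KaPa}, so $R_\infty^*(p)$ can be found by linear programming. These results do not limit the number of codes to a given $k$, and we know of no earlier treatment of $R_k^*$ for $k>1$.

We will need three standard properties of Huffman's algorithm, which repeatedly merges the two lightest trees of a forest. For nonnegative weights $q$, the weights of the nodes that it creates sum to
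$$L(q)\definedas\min_{\bl}\sum_iq(i)l(i).$$
These nodes are created in order of nondecreasing weight. Finally, at any stage, no root is lighter than a node that has already been merged into another.

The next section first characterizes the mean lengths of $k$-codes. It then gives tight bounds on $R_k^*(p)$ for all $k$ and $p(1)$, which reduce to those of \cite{Baer08} at $k=1$ and lead to a pointwise form of (\ref{gallager}) at $k=\infty$. It ends with the limiting value of $R_k^*$ for long blocks from a memoryless source having an irrational log-probability ratio.

\section{Bounds on the Randomized Redundancy Problems}

A maximum is at least an average, and a list may repeat a single code. Together with Shannon coding, this gives
\begin{equation}
0\le\bar R_\opt(p)\le R_\infty^*(p)\le R_k^*(p)\le R_1^*(p)<1.
\label{simple}
\end{equation}
To do better, we must know which mean lengths are possible.

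Fix $k$. If it is finite, let $\eta\definedas1/k$ and $G\definedas\eta\Z$. If $k=\infty$, let $\eta\definedas0$ and $G\definedas\mathbb R$. The mean lengths of a $k$-code lie in $G$. Write $\lfloor y\rfloor_k$ for the largest element of $G$ not exceeding $y$. Call a real vector $\bx$ \textit{feasible} if some $\infty$-code has $\bar l(i)\le x(i)$ for all $i$. The Kraft inequality does not suffice for this. For example, $(\lg3,\lg3,\lg3)$ satisfies it, yet three mean lengths always sum to at least $5$.

The following procedure tests a vector with $x(1)\le\cdots\le x(n)$. It keeps a multiset $Z$ of \textit{labels}, which are the mean depths of the unused leaves of a random tree. Start with $Z=\{0\}$ and $i=1$, and repeatedly apply the first rule whose condition holds.
\begin{itemize}
\item \textit{Reject} if $x(i)<\min Z$.
\item \textit{Exchange} if $x(i)<\max Z$. Let $a$ be the largest label that is at most $x(i)$, and $b$ the smallest label above $x(i)$. Replace these two by the one label $c=a+b-x(i)$, and increase $i$ by one.
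\item \textit{Accept} if $|Z|=n-i+1$.
\item \textit{Split} otherwise. Replace a smallest label $z$ by two copies of $z+1$.
\end{itemize}
The split rule resembles Tunstall's construction \cite{Tuns}. The exchange rule is modeled on the way Gonzalez and Sahni \cite{GoSa} share a job between two processors of neighboring capacities.

\begin{lemma}
Apply this procedure to a sorted $\bx\in G^n$.
\begin{enumerate}
\item It stops after $O(n)$ additions and comparisons.
\item If it accepts, then some $k$-code has $\bar l(i)\le x(i)$ for all $i$. Every code in this $k$-code has $l(i)<x(i)+2$.
\item If it rejects, then there are nonnegative integer weights $q$ with $q\cdot\bx<L(q)$. Either only one weight is positive, or at least two weights equal $1$. If $x(n)\ge n$, then $q(n)=0$.
\end{enumerate}
\label{test}
\end{lemma}

\begin{proof}
Since $a<c\le b$, both operations preserve the conditions
$$\max Z-\min Z\le1,\qquad1\le|Z|\le n-i+1.$$
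The difference $n-i+1-|Z|$ falls by one at a split and is unchanged by an exchange. There are thus at most $n-1$ splits and $n-1$ exchanges, and no label exceeds $n-1$. At most two labels ever exceed the current $x(i)$, because a split occurs only when none does and an exchange does not increase their number. So, if $Z$ is kept sorted, each step touches only the smallest label and the three largest. This proves the first property.

For the second, let $u$ be uniform on $G\cap[0,1)$. All labels lie in $G$, so $\lfloor z+u\rfloor$ has mean $z$ for each label $z$. Given $u$, we grow a tree whose unused leaves correspond to the labels, the leaf for $z$ having depth $\lfloor z+u\rfloor$. A split gives this leaf two children. At an exchange,
$$\lfloor a+u\rfloor\le\lfloor c+u\rfloor\le\lfloor b+u\rfloor\le\lfloor a+u\rfloor+1,$$
so one of the leaves for $a$ and $b$ has depth $\lfloor c+u\rfloor$. Keep it for $c$, and give the other to symbol $i$. Then
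$$l(i)=\lfloor a+u\rfloor+\lfloor b+u\rfloor-\lfloor c+u\rfloor,$$
which has mean $x(i)$ and is less than $b+1\le x(i)+2$. On acceptance, there is one label for each remaining symbol, and all labels are at most $x(i)$. Give these symbols one label each. For finite $k$ there are $k$ values of $u$, and for $k=\infty$ only finitely many trees arise.

For the third property, we follow the run backward. Consider a state with index $i$ and labels $z_1\le\cdots\le z_s$. We construct integer weights $q(i),\ldots,q(n)$ and a partial run of Huffman's algorithm on them, leaving $s$ roots of weights $w_1\ge\cdots\ge w_s$, such that
\begin{equation}
\sum_{h=i}^nq(h)x(h)<W+\sum_{h=1}^sw_hz_h.
\label{back}
\end{equation}
Here $W$ is the total weight of the nodes created so far. In the rejecting state, take $q(i)=1$ and all later weights $0$. Then (\ref{back}) holds because $x(i)<z_1$.

To undo the exchange made for symbol $i$, let $w$ be the root weight paired with $c$, and add a one-leaf tree of weight $q(i)=w$. The partial run is still valid, since $w$ is no less than any weight already merged. Pair the two roots of weight $w$ with $a$ and $b$. The pairing remains sorted, and both sides of (\ref{back}) grow by $wx(i)$.

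To undo a split of $z$, note that the two labels $z+1$ are the largest, so they are paired with the two lightest roots. Merge these into a root of weight $v$, and pair it with $z$. The right-hand side of (\ref{back}) is unchanged. Any root heavier than $v$ is a single leaf, and we lower its weight to $v$. The partial run stays valid, and the pairing is now sorted. Before the split, every label was at most $x(i)$, so the lowering reduces the left-hand side of (\ref{back}) at least as much as the right.

In the initial state, (\ref{back}) reads $q\cdot\bx<L(q)$. We never have $v=0$, as this would turn (\ref{back}) into $0<0$. Hence a weight equal to $1$ is never lowered. The second positive weight to be introduced, if there is one, copies a root weight while the total weight is $1$, so it also equals $1$. Finally, if $x(n)\ge n$, rejection occurs at some $i<n$, and $q(n)=0$.
\end{proof}

Every code has $q\cdot\bl\ge L(q)$, so a rejected vector is infeasible. The procedure does not refer to $k$, and this has the following consequence.

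\begin{theorem}
If $\bx\in G^n$ is feasible, then some $k$-code has $\bar l(i)\le x(i)$ for all $i$. Therefore $R_k^*(p)\le r$ if and only if the procedure accepts the vector $x(i)=\lfloor r-\lg p(i)\rfloor_k$. For every source and every finite $k$,
$$R_\infty^*(p)\le R_k^*(p)<R_\infty^*(p)+1/k.$$
\label{decomp}
\end{theorem}

\begin{proof}
A feasible vector, once sorted, is accepted, and Lemma~\ref{test} gives the $k$-code. The second assertion follows because mean lengths of $k$-codes lie in $G$. For the third, round the mean lengths of an optimal $\infty$-code up to $G$.
\end{proof}

In polyhedral terms, the set of feasible vectors has the integer decomposition property. For finite $k$, the optimum is one of the $nk$ numbers in $[0,1)$ of the form $x+\lg p(i)$ with $x\in G$, so bisection finds it with $O(\log nk)$ runs of the procedure.

Next we look for the cheapest ways in which a vector can be infeasible. Let $\psi$ be the piecewise linear function equal to $2^{-l}$ at each integer $l$. Let $\psi_j$ be the one equal to $2^{-l}$ at integers $l\le j$ and to $0$ at larger integers. These functions are convex and nonincreasing, and $\psi(y+1)=\psi(y)/2$. Also, $\psi_j=\psi$ on $(-\infty,j]$, and
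\begin{equation}
\psi(y)\ge\psi_j(y)\ge2^{-j}(j+1-y),
\label{tangent}
\end{equation}
with equality on the right for $y\in[j-1,j+1]$.

Take any $M<n$ codewords of a prefix code. The Kraft sum of those having length at most $j$ is a multiple of $2^{-j}$ and is less than $1$. By Jensen's inequality, any $M<n$ entries $y(1),\ldots,y(M)$ of a feasible vector therefore satisfy
\begin{equation}
\sum_{i=1}^M\psi_j(y(i))\le1-2^{-j}.
\label{room}
\end{equation}
These conditions do not characterize feasibility, but just two of them turn out to govern the worst case.

\begin{lemma}
Let $\bx\in G^n$ be infeasible, with first and smallest entry $x\ge1$, and let $\lambda\definedas\lfloor x\rfloor$. Let $\phi(y)$ be either $2^{-y}$ or $\psi(y)$. Then there are $j\in\{\lambda+1,\lambda+2\}$, $M\ge2$, and $\by\in G^M$ such that:
\begin{enumerate}
\item $y(1)=x$, and $\max(x,j-1)\le y(i)\le\lambda+2$ for $i\ge2$;
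\item $\sum_i\phi(y(i))\le\sum_i\phi(x(i))$;
\item $\by$ violates (\ref{room}).
\end{enumerate}
\label{reduce}
\end{lemma}

\begin{proof}
Call a vector \textit{blocking} if it is infeasible after one more entry is appended, however large that entry is. Consider the blocking vectors with entries in $G$, with first and smallest entry $x$, and with the second property. One of them is $\bx$. Choose one, $\by$, having the least number $M$ of entries, and sort it. As $(x,1)$ is feasible, $M\ge2$.

We first arrange that no entry exceeds $\lambda+2$. Appending a large entry and applying Lemma~\ref{test} gives integer weights with
\begin{equation}
q\cdot\by<L(q,0).
\label{cert}
\end{equation}
Conversely, any such inequality shows that $\by$ is blocking. We may rearrange $q$ in nonincreasing order, which does not increase $q\cdot\by$. An entry of weight $0$ could be deleted, since Huffman's algorithm merges two zeros at no cost. So all weights are positive, and Lemma~\ref{test} gives $q(M-1)=q(M)=1$.

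Let $B$ be the set of indices $i\ge2$ with $q(i)=1$. Replace the entries indexed by $B$ with elements of $G$ that have the same sum and differ from each other by at most $\eta$. This preserves (\ref{cert}) and, by convexity, the second property. These entries are still the largest. Suppose one of them exceeds $\lambda+2$, so that all of them are at least $\lambda+2$. There are three cases.

If $|B|\ge3$, two of these entries have the same value $y$. Replace them by one entry $y-1>x$. The sum of $\phi$ is unchanged. The new vector is blocking, because a codeword for the new entry can be extended to two codewords for the old ones. This contradicts the choice of $M$.

If $|B|=2$ and $q(1)>1$, all other weights are at least $2$. Let the two entries be $y'\le y$. Replace them by one entry $y-1>x$ of weight $2$, obtaining $\by'$ and $q'$. The sum of $\phi$ does not increase. Huffman's algorithm gives $L(q,0)=L(q')+3$ and $L(q',0)=L(q')+2$. Hence
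$$q'\cdot\by'=q\cdot\by+(y-y')-2<L(q,0)-1=L(q',0),$$
which again contradicts the choice of $M$.

Otherwise, all weights are $1$ and $M$ is $2$ or $3$. Then $q\cdot\by$ is at least $4$ or $7$, respectively, whereas $L(1,1,0)=3$ and $L(1,1,1,0)=6$. This contradicts (\ref{cert}).

Thus $\by\in[\lambda,\lambda+2]^M$. We now show that it violates (\ref{room}) for $j=\lambda+1$ or for $j=\lambda+2$. Let $I$ index the entries below $\lambda+1$, and let $J$ index the rest. Consider the box in which coordinates in $I$ range over $[\lambda,\lambda+1]$ and those in $J$ over $[\lambda+1,\lambda+2]$. Let $S_I$ and $S_J$ be the sums of $\lambda+2-y(i)$ over $I$ and $J$. On this box, the two inequalities read
\begin{align*}
S_I+S_J&\le2^{\lambda+1}-1,\\
2S_I+S_J+|J|&\le2^{\lambda+2}-1.
\end{align*}
They cut out a polytope. It is enough to write each vertex as an average of integer vectors with Kraft sum less than $1$, for then no point of the polytope is blocking.

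An integer vertex has Kraft sum less than $1$ by the second inequality. In general, a vertex has at most one fractional coordinate in each of $I$ and $J$, and it has no more fractional coordinates than there are tight inequalities among the two displayed. If there were two fractional coordinates, subtracting the equalities would make $S_I$ an integer, which is impossible. If the only one were in $J$, either equality would make $S_J$ an integer, which is also impossible.

In the remaining case, the only fractional coordinate is in $I$. The first inequality cannot be tight, so the second is. That coordinate is then $\lambda+1/2$, and $\sum_i\psi(y(i))=1-2^{-\lambda-2}$. Some other coordinate equals $\lambda+2$, since otherwise the first inequality would fail. Replace the pair $(\lambda+1/2,\lambda+2)$ by $(\lambda,\lambda+3)$ or by $(\lambda+1,\lambda+1)$. The two resulting integer vectors average to the vertex, and their Kraft sums are $1-2^{-\lambda-3}$ and $1-2^{-\lambda-2}$.

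So $\by$ violates one of the two inequalities. If it is the one with $j=\lambda+2$, replace each entry $y<\lambda+1$, other than the first, by two copies of $y+1$. This leaves the sums of $\phi$ and $\psi_j$ unchanged and secures the first property.
\end{proof}

To state the bounds, let $f$ be the function that equals $2^{-y}$ on $G$ and is linear between consecutive points of $G$. Thus $f=\psi$ for $k=1$, and $f(y)=2^{-y}$ for $k=\infty$. For $x\in G$ with $x\ge1$ and $\lambda=\lfloor x\rfloor$, define
\begin{align*}
\mu(x)&\definedas1-2^{-\lambda-1}\bigl(3-2^{x-\lambda}\bigr),\\
D_j&\definedas2^j\bigl(1-\psi(x)\bigr)-1+\eta,\\
\kappa(x)&\definedas\min_{j,m}\ m\,f(j+1-D_j/m).
\end{align*}
The last minimum is over $j\in\{\lambda+1,\lambda+2\}$ and positive integers $m$ with $j+1-D_j/m\ge x$. For these $j$, the number $D_j$ is a positive element of $G$. The minimum is attained, because all large $m$ are admissible and the expression tends to infinity with $m$.

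\begin{theorem}
Let $k\in\{1,2,\ldots,\infty\}$ and $t\in(0,1)$. Every source with $p(1)=t$ satisfies $\Lambda_k(t)\le R_k^*(p)\le U_k(t)$, where
\begin{align*}
\Lambda_k(t)&\definedas\min_{x\in G,\,x\ge1}\max\left(x+\lg t,\ \lg\frac{1-t}{\mu(x)}\right),\\
U_k(t)&\definedas\inf_{x\in G,\,x\ge1}\max\left(x+\lg t,\ \eta+\lg\frac{1-t}{\kappa(x)}\right).
\end{align*}
Both bounds are tight. Among finite sources with $p(1)=t$, the minimum of $R_k^*(p)$ is $\Lambda_k(t)$ and the supremum is $U_k(t)$.
\label{main}
\end{theorem}

\begin{proof}
In each bound, $x$ stands for the mean length allowed to the first symbol.

\smallskip
\textit{Upper bound}: Fix $x\in G$ with $x\ge1$, and let $r$ exceed both terms of the corresponding maximum in $U_k(t)$. Put $x(1)=x$ and $x(i)=\lfloor r-\lg p(i)\rfloor_k$ for $i\ge2$. All entries are at least $x$, and
\begin{equation}
\sum_{i\ge2}2^{-x(i)}\le(1-t)2^{\eta-r}<\kappa(x).
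\label{cheap}
\end{equation}
Suppose $\bx$ is infeasible. Take $j$ and $\by$ from Lemma~\ref{reduce} with $\phi(y)=2^{-y}$, and let $m=M-1$. By the equality case of (\ref{tangent}), the violation of (\ref{room}) reads
$$2^j\psi(x)+\sum_{i\ge2}\bigl(j+1-y(i)\bigr)>2^j-1.$$
Both sides lie in $G$, so they differ by at least $\eta$. The mean $\bar y$ of $y(2),\ldots,y(M)$ therefore satisfies
$$x\le\bar y\le j+1-D_j/m.$$
In particular, $(j,m)$ is admissible. As $f$ is convex and decreasing,
$$\sum_{i\ge2}2^{-x(i)}\ge\sum_{i\ge2}f(y(i))\ge mf(\bar y)\ge\kappa(x),$$
contradicting (\ref{cheap}). Hence $\bx$ is feasible, and Theorem~\ref{decomp} gives $R_k^*(p)\le r$.

For tightness, fix $r<U_k(t)$. We construct a source with $p(1)=t$ and $R_k^*(p)\ge r$. Let $x=\lfloor r-\lg t\rfloor_k$. If $x<1$, any source with $p(1)=t$ will do, because $\bar l(1)\ge1$. Otherwise, $x+\lg t\le r<U_k(t)$, so the definition of $U_k(t)$ forces
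$$2^{r-\eta}\kappa(x)<1-t.$$
Let $(j,m)$ attain $\kappa(x)$. Choose $y(2),\ldots,y(m+1)\in G$ with sum $m(j+1)-D_j$, differing from each other by at most $\eta$. They are all at least $x$, and $\sum_{i\ge2}2^{-y(i)}=\kappa(x)$. Set
$$p(i)=2^{r-\eta-y(i)},\qquad2\le i\le m+1.$$
Each of these is at most $t$, and their sum is less than $1-t$. Divide the remaining probability among one or more further symbols, each of probability at most $t$.

Suppose a $k$-code for this source has maximum redundancy below $r$. Then $\bar l(1)\le x$, and $\bar l(i)\le y(i)$ for $2\le i\le m+1$, with strict inequality if $k=\infty$. By (\ref{tangent}),
$$2^j\sum_{i=1}^{m+1}\psi_j(\bar l(i))\ge2^j\psi(x)+D_j=2^j-1+\eta,$$
again with strict inequality if $k=\infty$. This contradicts (\ref{room}).

\smallskip
\textit{Lower bound}: Let $r=R_k^*(p)$. The sorted vector $x(i)=\lfloor r-\lg p(i)\rfloor_k$ is feasible, so its first entry $x=\lambda+\theta$, with $\lambda=\lfloor x\rfloor$, is at least $1$. We claim that
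\begin{equation}
\sum_{i\ge2}2^{-x(i)}\le\mu(x).
\label{spare}
\end{equation}
Replacing the last entry $y$ by two copies of $y+1$ preserves feasibility and this sum. We may therefore assume that there are more than $2^\lambda$ entries.

The procedure then splits until it has $2^\lambda-1$ labels $\lambda$ and two labels $\lambda+1$. After its first exchange, the labels are
\begin{equation}
\underbrace{\lambda,\ldots,\lambda}_{2^\lambda-2},\ \lambda+1-\theta,\ \lambda+1,
\label{front}
\end{equation}
and $\sum_{z\in Z}2^{-z}=\mu(x)$. A split does not change this sum. By convexity, the exchange for symbol $i$ lowers it by
$$2^{-a}+2^{-b}-2^{-c}\ge2^{-x(i)}.$$
On acceptance, it is at least the sum of $2^{-x(i)}$ over the remaining symbols. This proves (\ref{spare}). Since $p(i)\le2^{r-x(i)}$, we get $1-t\le2^r\mu(x)$. Also $r\ge x+\lg t$, and so $r\ge\Lambda_k(t)$.

For tightness, let $x=\lambda+\theta$ attain the minimum in $\Lambda_k(t)$. Such an $x$ exists because $\mu$ is continuous. Take a tree with $2^\lambda-1$ leaves of depth $\lambda$ and two of depth $\lambda+1$. Place symbol $1$ at a shallow leaf and, with probability $\theta$, swap it with the occupant of a fixed deep leaf. This is a $k$-code with $\bar l(1)=x$ whose other mean lengths are (\ref{front}). Replace each of the other symbols by $2^h$ symbols lying $h$ levels below it, and give each new symbol the probability $(1-t)2^{-\bar l(i)}/\mu(x)$. For large $h$, these are at most $t$, and the maximum redundancy is $\Lambda_k(t)$.
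\end{proof}

For $k=1$, we have $\mu(\lambda)=1-2^{-\lambda}$. By (\ref{tangent}), $\kappa(\lambda)$ has the same value, attained at $m=D_j$. The theorem then gives the bounds of \cite{Baer08}. For $k=2$, one finds $\kappa(3/2)=1/2$, so one shared bit keeps $R_2^*(p)\le1/2$ whenever $p(1)=1/2$. The example in the introduction shows that no amount of randomness improves this guarantee.

The function $\kappa$ is easy to evaluate. Let $\theta_k$ maximize $(1-\theta/2)2^\theta$ over $G\cap[0,1)$, and let $g$ be the maximum. Then $f\ge\psi/g$, since this holds on $G$ and both functions are linear between its points. By (\ref{tangent}),
\begin{equation}
mf(j+1-D_j/m)\ge2^{-j}D_j/g,
\label{perspective}
\end{equation}
with equality at the real value $m=D_j/(2-\theta_k)$. The left-hand side is convex in $m$, so at most two integers need be tried for each $j$.

We can now answer the question with which we began.

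\begin{corollary}
Every source satisfies
\begin{equation}
R_\infty^*(p)\le p(1)+\sigma,
\label{pointwise}
\end{equation}
and hence $R_k^*(p)<p(1)+\sigma+1/k$ for finite $k$. For each $k\le\infty$,
$$\lim_{t\downarrow0}U_k(t)=\sigma_k\definedas\eta+\max_{\theta\in G\cap[0,1)}\bigl(\theta+\lg(1-\theta/2)\bigr),$$
and $\sigma_\infty=\sigma$.
\label{limit}
\end{corollary}

\begin{proof}
Let $k=\infty$, $t=p(1)$, $r=t+\sigma$, and $x(i)=r-\lg p(i)$. The function $v-\lg v$ decreases to $1$ on $(0,1]$, so $x=x(1)\ge1$. Suppose $\bx$ is infeasible, and apply Lemma~\ref{reduce} with $\phi(y)=2^{-y}$. If $j=\lambda+2$, also replace the first entry by two copies of $x+1$. We then have, say, $M$ entries $y(i)\ge x$, all in $[j-1,j+1]$, with
$$\sum_i\bigl(j+1-y(i)\bigr)>2^j-1.$$
Their sum $T=\sum_i2^{-y(i)}$ is at most $2^{-r}$, and it is also at most $M2^{-x}=Mt2^{-r}$. Writing $s=2^j/M$, Jensen's inequality gives
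$$-\lg T<1+\lg s-s+1/M\le\sigma+1/M.$$
The first bound on $T$ now yields $t<1/M$. The second yields $t-\lg t<1/M-\lg(1/M)$. These are incompatible, which proves (\ref{pointwise}). The bound for finite $k$ follows from Theorem~\ref{decomp}.

For the limit, (\ref{perspective}) gives $\kappa(x)\ge(1-3\cdot2^{-\lambda-1})/g$. In the other direction, take $j=\lambda+2$ and $m=\lceil D_j/(2-\theta_k)\rceil$. Then $j+1-D_j/m\ge j-1+\theta_k>x$, so
$$\kappa(x)\le m2^{1-j-\theta_k}\le2^{-j}(D_j+2)/g\le1/g.$$
As $\sigma_k=\eta+\lg g$, the latter bound shows that $U_k(t)\ge\sigma_k+\lg(1-t)$. The former, with $x=\lfloor-\lg t\rfloor$, shows that $\limsup_{t\downarrow0}U_k(t)\le\sigma_k$. Finally, $\theta_\infty=2-\lg e$, which gives $\sigma_\infty=\sigma$.
\end{proof}

Averaging (\ref{pointwise}) over the symbols recovers (\ref{gallager}). Thus the whole gap between the limits $1$ and $\sigma$ is due to the use of a single tree. A weaker form of (\ref{pointwise}) also follows from (\ref{gallager}) itself. The minimax theorem gives
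$$R_\infty^*(p)=\max_q\,\bigl(\bar R_\opt(q)-D(q\|p)\bigr),$$
where $q$ ranges over distributions and $D$ is relative entropy, and this is at most $\sigma+\lg(1+p(1))$. That argument does not limit the number of codes to a given $k$.

Table~\ref{values} lists some of the limits. Since $\sigma_k-\sigma=1/k-O(1/k^2)$, the term $1/k$ in Theorem~\ref{decomp} cannot be replaced by a smaller constant multiple of $1/k$.

\begin{table}[t]
\centering
\caption{Worst-case limit $\sigma_k$ (Corollary~\ref{limit}) and block limit $\beta_k$ (Theorem~\ref{blocks}), in bits}
\label{values}
\begin{tabular}{c|cccccc}
$k$&$1$&$2$&$4$&$8$&$16$&$\infty$\\ \hline
$\sigma_k$&$1$&$0.585$&$0.335$&$0.210$&$0.149$&$0.086$\\
$\beta_k$&$0.529$&$0.300$&$0.181$&$0.120$&$0.089$&$0.058$
\end{tabular}
\end{table}

We close with block coding, the setting of \cite{DrSz}. Let $p^N$ be the distribution of $N$ independent symbols drawn from $p$.

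\begin{theorem}
Suppose $\lg(p(i)/p(i'))$ is irrational for some $i$ and $i'$. Then, as $N\to\infty$ with $k$ fixed, $R_k^*(p^N)$ tends to
$$\beta_k\definedas-\lg\bigl(2k(1-2^{-1/k})\ln2\bigr)$$
for finite $k$, and to $\beta_\infty\definedas-\lg(2\ln^22)$ for $k=\infty$.
\label{blocks}
\end{theorem}

\begin{proof}
A feasible vector has $\sum_i\psi(x(i))\le1$, by Jensen's inequality. By Lemma~\ref{reduce} with $\phi=\psi$, an infeasible vector whose entries lie in $G$ and are at least an integer $\lambda\ge1$ has $\sum_i\psi(x(i))>1-2^{-\lambda-1}$.

Fix $r$, and give each block $s$ the entry $\lfloor r-\lg p^N(s)\rfloor_k$. The smallest entry tends to infinity with $N$. Let $X$ be the self-information of a random block, and let $h(y)=2^y\psi(\lfloor y\rfloor_k)$, which is piecewise continuous with period $1$. The sum of $\psi$ over all entries is $2^{-r}\mathbb E\,h(r+X)$.

For each integer $\nu\ne0$, the irrationality assumption gives
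$$\Bigl|\sum_ip(i)e^{2\pi\sqrt{-1}\,\nu\lg p(i)}\Bigr|<1.$$
The $N$th power of this number is the modulus of the $\nu$th Fourier coefficient of $X$ modulo $1$. By Weyl's criterion, $\mathbb E\,h(r+X)\to\int_0^1h$. The vector is therefore eventually feasible if $r>\lg\int_0^1h$, and eventually infeasible if $r<\lg\int_0^1h$. By Theorem~\ref{decomp}, $R_k^*(p^N)\to\lg\int_0^1h$.

For finite $k$, summation by parts gives
\begin{align*}
\int_0^1h&=\frac1{\ln2}\sum_{a=0}^{k-1}\Bigl(1-\frac a{2k}\Bigr)\bigl(2^{(a+1)/k}-2^{a/k}\bigr)\\
&=\frac1{2k\ln2}\sum_{a=1}^k2^{a/k}=2^{\beta_k}.
\end{align*}
For $k=\infty$, the integral is $\int_0^1(1-y/2)2^y\,dy=1/(2\ln^22)$.
\end{proof}

The value $\beta_1=-\lg\ln2\approx0.5288$ is the constant of \cite{DrSz}. At the other end, $\beta_\infty\approx0.05753$. For binary sources under the same assumption, the average redundancy of the Huffman block code tends to $3/2-\lg e\approx0.05730$ \cite{Szpa}. For these sources and with unlimited shared randomness, bounding the mean redundancy of every block asymptotically costs less than $0.0003$ bit more than bounding the average over blocks.

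\end{document}
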